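# On the Necessity of Geometrization in Variance-Reduced Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastically controlled stochastic gradient (SCSG) method of Lei and Jordan draws each epoch length from a geometric distribution. This device, called *geometrization*, permits a stepsize of order $1/L$ in every mirror geometry, without knowledge of the strong convexity parameter. We ask how much of this randomness is needed. For any epoch length $N$ with mean $m$ that is not unusually likely to be short, we determine the largest safe stepsize up to an absolute constant. It is $\theta/L$, where $\theta\le1$ is the largest number with $\theta(\log m-H_{1+\theta}(N))\le1$ and $H_{1+\theta}$ is the Rényi entropy. Below this threshold the method adapts to strong convexity. Above it the method can diverge exponentially, even with quadratic losses and a mirror map arbitrarily close to the Euclidean one. A stepsize of order $1/L$ therefore requires $\log_2m-O(1)$ random bits per epoch length. In exactly Euclidean geometry, by contrast, $2\log_2\log m+O(1)$ bits suffice.

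**Key words.** geometrization, variance reduction, mirror descent, Rényi entropy, adaptivity

**AMS subject classifications.** 90C15, 90C25, 90C06

## 1. Introduction

Variance-reduced gradient methods are standard tools for the composite finite-sum problem

$$\min_{x\in\mathcal X}F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1.1}$$

They compute an accurate gradient at an anchor point and then run an epoch of cheap corrected steps. Theory and practice disagree about when the epoch should end. Implementations usually fix its length, whereas most analyses either randomize the length or replace the final iterate by an average.

The classical example is SVRG [9], which is analyzed with a uniformly distributed length whose range depends on the strong convexity parameter $\mu$. Lei and Jordan [12, 13] showed that a geometric length removes this dependence. Their SCSG method uses a stepsize of order $1/L$, and its guarantee extends to regularizers and general distance-generating functions. Their proof rests on an identity that is special to the geometric distribution. It does not tell us whether the algorithm needs that distribution, or only the proof does. We therefore ask: *given the distribution of the epoch length, how large a stepsize is safe?*

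Earlier work gives sufficient conditions for particular schemes. The loopless methods of [8, 11] have geometric epochs, and [21] allows the refresh probability to vary with time. The distributions in [10, 14] are tuned using $\mu$, and the last-iterate guarantee in [14] also requires parameters that depend on $\mu$. Any fixed length is allowed in [18], but the anchor is then a $\mu$-weighted average. We know of no matching necessary condition.

A related literature concerns the last iterate of SGD, which loses a logarithmic factor on nonsmooth problems [19, 7]; see [15] for composite mirror descent. For smooth convex losses, the bounds of [2, 6] lose a factor $T^{O(\eta L)}$ after $T$ steps, which leads to the stepsize $1/(L\log T)$. The fixed-length case of our upper bound is the counterpart of those results for variance reduction.

In this article we answer the question for the mirror-proximal method of [13]. A single number $\theta(N)$, defined by the Rényi entropies of the length $N$, governs the stepsize. If $\eta L\le c\,\theta(N)$, the one-epoch inequality that drives the analysis of SCSG remains valid (Theorem 4.1). If $\eta L\ge C\,\theta(N)$, the expected error can double in every epoch (Theorem 4.3). In particular, every distribution that supports a stepsize of order $1/L$ lies within bounded Kullback–Leibler divergence of the geometric one. We then show that Euclidean geometry is exceptional: there, a random choice among about $\log^2m$ lengths is enough (Theorem 6.1).

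Section 2 gives the assumptions, and Section 3 describes the algorithm and the main ideas. Section 4 states the matching bounds and proves the upper bound. The lower bound is proved in Section 5. Section 6 treats Euclidean geometry.

## 2. Notation, Assumptions and Definitions

We write $a\wedge b=\min\{a,b\}$, and logarithms are natural unless a base is shown. The set $\mathcal X$ is a closed convex subset of a Hilbert space $\mathcal X_0$. The norm $\|\cdot\|$ is any norm equivalent to the Hilbert norm $\|\cdot\|_2$, and $\|\cdot\|_*$ is its dual. The function $\psi$ is convex, lower semicontinuous and finite on $\mathcal X$. We fix a minimizer $x^*$ of (1.1) and put $\Delta(x)=F(x)-F(x^*)$. The Bregman divergence of $g$ is $B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$.

- **A1** $\ 0\le B_{f_i}(x,y)\le\frac L2\|x-y\|^2$ for all $i$ and all $x,y\in\mathcal X_0$.
- **A2** $\ w$ is differentiable and $B_w(x,y)\ge\frac12\|x-y\|^2$ on $\mathcal X$.
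- **A3** $\ \Delta(x)\ge\mu B_w(x^*,x)$ on $\mathcal X$, for some $\mu\ge0$.

These correspond to the assumptions of [13, Section 5] with a quadratic envelope. Assumption A3 is vacuous when $\mu=0$.

The epoch length $N$ takes values in $\{1,2,\dots\}$, since an empty epoch has no effect. We write $p_k=P(N=k)$, $S_k=P(N\ge k)$ and $m=\mathbb EN<\infty$. One assumption is imposed on $N$ throughout.

- **A4** $\ p_k\le2/m$ for all $k<m/4$.

It ensures that a typical epoch has length of order $m$. It holds for the geometric distribution, for the uniform distribution on $\{1,\dots,J\}$, and for every distribution supported on $[m/4,\infty)$.

**Definition 2.1.** The *spread* of $N$ is

$$\theta=\theta(N)=\max\{t\in[0,1]:\ \mathbb E(mp_N)^t\le e\}.$$

The Rényi entropy is $H_{1+t}(N)=-t^{-1}\log\sum_kp_k^{1+t}$, so the constraint reads $t(\log m-H_{1+t}(N))\le1$. If $\theta<1$, then $\mathbb E(mp_N)^\theta=e$, and hence $m\ge e^{1/\theta}$.

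## 3. SCSG with a General Epoch Length

Following [13, Section 3.1], we isolate the epoch length by using exact anchor gradients and mini-batches of size one.

> **Algorithm 1** (mirror-proximal SCSG with epoch length $N$).
>
> **Inputs:** initial iterate $\tilde x_0$ and stepsize $\eta$.
>
> For $j=1,2,\dots$:
> 1. Set $x_0=\tilde x_{j-1}$, compute $\nabla f(x_0)$, and draw an independent copy $N_j$ of $N$.
> 2. For $k=0,\dots,N_j-1$, draw $i$ uniformly from $\{1,\dots,n\}$ and set
> $$\nu_k=\nabla f_i(x_k)-\nabla f_i(x_0)+\nabla f(x_0),$$
> $$x_{k+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\nu_k,x\rangle+\psi(x)+\tfrac1\eta B_w(x,x_k)\Big\}.$$
> 3. Set $\tilde x_j=x_{N_j}$.

### 3.1. Two key ideas: self-improvement and stored noise

The standard analysis bounds the *average* error over an epoch. The variance in the next epoch, however, depends on the error at the single time $N$. The issue is how far the error can rise above its average on the set where $N$ concentrates.

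For the upper bound we use past iterates as comparators, as in [19]. This shows that the error sequence, shifted by its initial value, is a one-sided Muckenhoupt $A_1$ weight [16] with constant $1+O(\eta L)$. Such weights improve themselves: they have bounded moments of order $1/(\eta L)$ [3]. Hölder's inequality then produces the Rényi entropy.

For the lower bound we show that a mirror map can store gradient noise and present it at chosen times. A small perturbation of $\frac12\|x\|_2^2$, together with a nonnegativity constraint, transfers a fixed fraction of each step's noise to a new coordinate. We are free to choose the curvature of that coordinate. With suitable curvatures the stored error at time $k$ is at least of order $(mp_k)^{c\eta L}$, and it becomes the variance of the next epoch.

The choice of curvatures is modeled on the weights of Coifman and Rochberg [4]. New coordinates are used to accumulate last-iterate error in [7], and to record past samples in [17].

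## 4. Convergence Analysis in General Geometry

### 4.1. One-epoch analysis

**Theorem 4.1.** *Assume A1, A2 and A4, and let $\eta L\le2^{-14}\theta(N)$. Then for every $j\ge1$,*

$$\mathbb E\Delta(\tilde x_j)+\frac{80}{\eta m}\mathbb EB_w(x^*,\tilde x_j)\le\frac12\mathbb E\Delta(\tilde x_{j-1})+\frac{80}{\eta m}\mathbb EB_w(x^*,\tilde x_{j-1}).$$

The proof is in Section 4.5. We have not optimized the constants.

### 4.2. Multi-epoch and complexity analysis

**Corollary 4.2.** *Under the conditions of Theorem 4.1,*

$$\sum_{j\ge1}\mathbb E\Delta(\tilde x_j)\le\Delta(\tilde x_0)+\frac{160}{\eta m}B_w(x^*,\tilde x_0).$$

*Under A3, the quantity $\mathcal L_j=\frac34\mathbb E\Delta(\tilde x_j)+\big(\frac{80}{\eta m}+\frac\mu4\big)\mathbb EB_w(x^*,\tilde x_j)$ satisfies*

$$\mathcal L_j\le\max\Big\{\frac23,\ \frac1{1+\eta\mu m/320}\Big\}\,\mathcal L_{j-1}.$$

The first claim follows by summation. For the second, apply A3 to one quarter of $\mathbb E\Delta(\tilde x_j)$.

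With $m=n$ and $\eta L=2^{-14}\theta$, the expected number of component gradients needed for accuracy $\epsilon\le\mathcal L_0/2$ is therefore

$$O\Big(\Big(n+\frac{L}{\mu\,\theta(N)}\Big)\log\frac{\mathcal L_0}{\epsilon}\Big).$$

The algorithm uses neither $\mu$ nor $\epsilon$. In the terminology of [13], it is $\epsilon$-independent and almost universal.

### 4.3. A matching lower bound

**Theorem 4.3.** *For every $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Suppose that $N$ satisfies A4 and $\eta L\ge C_\delta\,\theta(N)$. Then there is an instance on a separable Hilbert space, satisfying A1 and A2 with $\|\cdot\|=\|\cdot\|_2$, in which $\psi$ and all $f_i$ are quadratic,*

$$\tfrac12\|x-y\|_2^2\le B_w(x,y)\le\tfrac{1+\delta}2\|x-y\|_2^2\quad\text{for all }x,y,$$

*and*

$$\mathbb E\Delta(\tilde x_j)\ge2^j\Delta(\tilde x_0)>0\quad\text{for all }j.$$

### 4.4. Discussion

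#### 4.4.1. The threshold

Let $\eta^*(N)$ be the supremum of the stepsizes below which $\mathbb E\Delta(\tilde x_j)$ stays bounded on every instance satisfying A1 and A2. The two theorems give

$$\eta^*(N)\asymp\theta(N)/L,$$

with absolute constants. Some examples follow.

| Distribution of $N$ | Order of $L\eta^*(N)$ |
|---|---|
| geometric, or uniform on $\{1,\dots,J\}$ | $1$ |
| uniform on any set $S\subset[m/4,\infty)$ | $1/\max\{1,\log(m/\lvert S\rvert)\}$ |
| fixed length $m\ge3$ | $1/\log m$ |

In the second row only the size of $S$ matters, and not its arrangement.

#### 4.4.2. Geometrization is necessary up to bounded divergence

Let $H(N)$ be the Shannon entropy. Jensen's inequality gives $\log m-H(N)=\mathbb E\log(mp_N)\le1/\theta$. If $G$ is the geometric distribution with mean $m$, then

$$\mathrm{KL}(p\,\|\,G)=\mathbb E\log(mp_N)-(m-1)\log(1-1/m)\le1/\theta+1.$$

A safe stepsize of order $1/L$ thus forces $H(N)\ge\log m-O(1)$ and $\mathrm{KL}(p\|G)=O(1)$. Even a rare atom is harmful: an atom of mass $\pi>1/m$ forces $\theta\le\log(e/\pi)/\log(\pi m)$.

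#### 4.4.3. Scope of the lower bound

The threshold is uniform over $n$, as are the stepsize conditions in [13]. The hard instance has $n=O(m^3)$ and $\mu=0$, and its mirror map is built for the purpose. Truncating the construction after $J$ epochs gives a finite-dimensional instance for which the conclusion holds for $j\le J$.

### 4.5. Proofs

#### 4.5.1. Lemmas

Condition on the anchor $x_0$ and let the inner recursion run forever, independently of $N$. Put

$$h(x)^2=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|_*^2,$$

and define

$$u_k=\mathbb E\Delta(x_k),\qquad D_k=\mathbb EB_w(x^*,x_k),\qquad h_k^2=\mathbb Eh(x_k)^2,\qquad W=\frac1m\sum_{k\ge1}S_ku_k.$$

The first lemma is standard; compare [20].

**Lemma 4.4.** *We have $h_k^2\le2Lu_k$. If $\eta L\le1/2$, and $x$ is either $x^*$ or $x_a$ with $a\le k$, then*

$$\mathbb E[F(x_{k+1})-F(x)]\le\frac1\eta\mathbb E[B_w(x,x_k)-B_w(x,x_{k+1})]+8\eta(h_k^2+h_0^2).$$

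*Proof.* Co-coercivity and the optimality of $x^*$ give $h(x)^2\le2LB_f(x,x^*)\le2L\Delta(x)$.

The optimality condition for $x_{k+1}$ yields

$$\langle\nu_k,x_{k+1}-x\rangle+\psi(x_{k+1})-\psi(x)\le\tfrac1\eta\big[B_w(x,x_k)-B_w(x,x_{k+1})-B_w(x_{k+1},x_k)\big].$$

By A1, $f(x_{k+1})-f(x)\le\langle\nabla f(x_k),x_{k+1}-x\rangle+\frac L2\|x_{k+1}-x_k\|^2$. Let $\xi=\nu_k-\nabla f(x_k)$. Adding the two inequalities and using A2 and Young's inequality, we get

$$F(x_{k+1})-F(x)\le\tfrac1\eta\big[B_w(x,x_k)-B_w(x,x_{k+1})\big]-\langle\xi,x_k-x\rangle+\eta\|\xi\|_*^2.$$

The inner product has mean zero. Moreover $\mathbb E\|\xi\|_*^2\le4\mathbb E\|\nabla f_i(x_k)-\nabla f_i(x_0)\|_*^2\le8(h_k^2+h_0^2)$. ∎

The second lemma controls the average error and locates a typical time early in the epoch.

**Lemma 4.5.** *If $\eta L\le1/32$, then*

$$\frac W2+\frac{\mathbb ED_N}{\eta m}\le\frac{D_0}{\eta m}+16\eta h_0^2.\tag{4.1}$$

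*Moreover, there is an integer $s\ge1$ with*

$$u_s\le35W,\qquad P(N<s)\le\tfrac1{16},\qquad\sum_{k<s}p_ku_k\le3W.\tag{4.2}$$

*Proof.* Apply Lemma 4.4 with $x=x^*$ to the step that produces $x_k$. Multiply by $S_k$ and sum over $k\le T$. We have

$$\sum_{k\le T}S_k(D_{k-1}-D_k)\le D_0-\sum_{k<T}p_kD_k,\qquad\sum_{k\le T}S_kh_{k-1}^2\le h_0^2+2L\sum_{k\le T}S_ku_k.$$

Hence

$$(1-16\eta L)\sum_{k\le T}S_ku_k+\frac1\eta\sum_{k<T}p_kD_k\le\frac{D_0}\eta+8\eta(m+1)h_0^2.$$

Letting $T\to\infty$ proves (4.1).

Let $\ell=\lceil m/32\rceil$. By A4, $P(N<\ell)\le1/16$, so $\sum_{k=1}^\ell u_k\le\frac{16}{15}mW$. Take $s$ to minimize $u_k$ over $1\le k\le\ell$. The last bound in (4.2) follows from A4. ∎

The third lemma is a discrete one-sided form of the reverse Hölder inequality in [3].

**Lemma 4.6.** *Let $0<\tau\le1/4$ and $\rho=1/(2\tau)$. Suppose that $g_k\ge0$ and*

$$\sum_{k=a+1}^b(g_k-g_a)\le\tau\sum_{k=a}^{b-1}g_k\quad\text{for all }a<b.\tag{4.3}$$

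*If $\pi_s\ge\pi_{s+1}\ge\dots\ge0$ and $\sum_{k\ge s}\pi_k\le1$, then $\sum_{k\ge s}\pi_kg_k^\rho\le2g_s^\rho$.*

*Proof.* A nonincreasing sequence of weights is a mixture of uniform weights on intervals $[s,t]$. It therefore suffices to show $\sum_{k=s}^tg_k^\rho\le2(t-s+1)g_s^\rho$. If $g_s=0$, all later terms vanish by (4.3), so we may assume $g_s=1$. Sums below are restricted to $[s,t]$.

Fix $\lambda\ge1$ and let $[a+1,b]$ be a maximal run of indices with $g_k>\lambda$. Then $g_a\le\lambda<g_b$, and (4.3) gives $(1-\tau)\sum_{k=a+1}^bg_k\le(b-a)\lambda$. Summing over runs,

$$\sum_{g_k>\lambda}\big((1-\tau)g_k-\lambda\big)\le0.\tag{4.4}$$

Multiply by $\rho(\rho-1)\lambda^{\rho-2}$ and integrate over $\lambda\ge1$. This gives

$$(1-\tau\rho)\sum_{g_k>1}g_k^\rho\le\sum_{g_k>1}\big(\rho(1-\tau)g_k-(\rho-1)\big)\le\#\{k:g_k>1\},$$

where the last step is (4.4) with $\lambda=1$. Since $1-\tau\rho=1/2$, the claim follows. ∎

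#### 4.5.2. Proof of Theorem 4.1

Let $\tau=16\eta L\le\theta/1024$ and $g_k=u_k+u_0$. Summing Lemma 4.4 with $x=x_a$ over $a\le k<b$ gives (4.3).

Take $s$ from Lemma 4.5, and set $\pi_k=m/(m+k)^2$, $\rho=1/(2\tau)$ and $t=1/(\rho-1)$. By Hölder's inequality and Lemma 4.6,

$$\sum_{k\ge s}p_kg_k\le2^{1/\rho}g_s\Big(\mathbb E\big[(mp_N)^t(1+N/m)^{2t}\big]\Big)^{1/(1+t)}.$$

Since $t/\theta+2t\le1$, a second application of Hölder's inequality bounds the expectation by $e^{t/\theta}2^{2t}$. As $t/(1+t)=1/\rho$, we obtain

$$\sum_{k\ge s}p_kg_k\le(8e^{1/\theta})^{2\tau}g_s\le1.01\,g_s.$$

By (4.2),

$$\mathbb Eu_N\le3W+1.01(35W+u_0)-\tfrac{15}{16}u_0\le40W+\tfrac14u_0.$$

Add $80$ times (4.1) and use $1280\eta h_0^2\le2560\eta Lu_0\le u_0/4$. Averaging over the anchor completes the proof. ∎

## 5. Proof of the Lower Bound

### 5.1. Constants and normalization

Set

$$K=360/\delta,\qquad d=\lceil4K^2\rceil+1,\qquad q=\frac1{20d},\qquad\zeta=\frac{q^{3d+1}}K,$$

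$$\gamma=1600\,\theta,\qquad\beta=\gamma/\zeta^2,\qquad t_0=\lfloor m/16\rfloor,\qquad M=\lceil m^{3/2}\rceil.$$

Recall that $m\ge e^{1/\theta}$ when $\theta<1$. Hence there is $\theta_\delta\in(0,1/20]$, depending only on $\delta$, such that $\theta\le\theta_\delta$ implies

$$\beta\le\frac1{120d},\qquad t_0\ge\max\{m/32,\ 4dK,\ 1/\beta\}.\tag{5.1}$$

Let $C_\delta=\max\{3/\theta_\delta,\ 4800/\zeta^2\}$.

If $\theta>\theta_\delta$, then $\eta L\ge3$. In that case Euclidean gradient descent on $Lx^2/2$ multiplies the error by at least four per step, which proves the theorem. We may therefore assume (5.1) and $\eta L\ge3\beta$.

We construct an instance with stepsize one, $2\beta$-smooth components, and a mirror map $w_0$ satisfying

$$\big|B_{w_0}(x,y)-\tfrac12\|x-y\|_2^2\big|\le\tfrac\delta6\|x-y\|_2^2.\tag{5.2}$$

To recover the theorem, put $w=w_0/(1-\delta/3)$ and divide $f_i$ and $\psi$ by $\eta(1-\delta/3)$. The iterates with stepsize $\eta$ are unchanged, and the components are $L$-smooth.

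### 5.2. The choice of curvatures

In the next lemma, $\alpha_t$ will be the curvature of the coordinate opened at time $t$, and $U_t$ the normalized error stored at that time.

**Lemma 5.1.** *There are numbers $\alpha_t\in\{0\}\cup[1/t_0,\beta]$, vanishing for $t\le3t_0$, such that the sequences*

$$U_t=\gamma\sum_{b=1}^{t-1}\alpha_b(1-\alpha_b)^{2(t-1-b)}V_b,\qquad V_t=\Big(1\wedge\frac t{t_0}\Big)^2+U_t$$

*satisfy $\sum_{k\in\mathcal K}p_kU_k\ge4$, where $\mathcal K=\{k:\ m/4\le k\le M,\ U_k\ge1\}$.*

*Proof.* Let $p'$ be the restriction of $p$ to $[m/4,M]$. For $l\ge0$ put $\lambda_l=8^l/t_0$ and

$$\Omega_l=\{b\in\mathbb Z:\ p'([b,c])>\lambda_l(c-b+1)\text{ for some }c\ge b\}.$$

These sets decrease with $l$ and are eventually empty. Cover $\Omega_0$ from left to right by disjoint intervals of the kind in its definition. This shows $|\Omega_0|<t_0$. Each such interval is shorter than $t_0$ and meets $[m/4,M]$, so all elements of $\Omega_0$ exceed $3t_0$.

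We claim that

$$|\Omega_{l+1}\cap(a,t]|\le(t-a)/4\qquad\text{if }a\notin\Omega_l\text{ and }t>a.\tag{5.3}$$

Cover the set on the left in the same way, by disjoint intervals of density above $\lambda_{l+1}$. Suppose that they contain $z$ points of $(a,t]$ and $z'$ points beyond $t$; only the last interval can pass $t$. Since $a\notin\Omega_l$, we have $8(z+z')\le t-a+1+z'$. This proves (5.3).

For $t\in\Omega_l$, let $T_l(t)$ be the distance from $t$ to the last earlier integer outside $\Omega_l$. Define

$$\alpha_t=\beta\wedge\frac1{T_l(t)}\ \text{ on }\Omega_l\setminus\Omega_{l+1},\qquad\alpha_t=0\ \text{ off }\Omega_0.$$

These numbers lie in the required range, by (5.1) and $|\Omega_0|<t_0$.

Let $g=\lceil\log_4(8/\beta)\rceil$, and take $t\in\Omega_r$ and $0\le l\le r-g$. By (5.3), $T_{l'+1}(t)\le T_{l'}(t)/4$ for $l'<r$. Hence $T:=T_l(t)\ge8/\beta$.

By (5.3) again, and because $t\in\Omega_{l+1}$, at least $T/4$ integers $b\in[t-T/2,t)$ lie in $\Omega_l\setminus\Omega_{l+1}$. Each has $\alpha_b\in[1/T,2/T]$ and $(1-\alpha_b)^{2(t-1-b)}\ge(1-2/T)^T\ge1/16$. Writing $V^{(l)}=\min_{\Omega_l}V$, we conclude that

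$$V^{(r)}\ge1+\frac\gamma{64}\sum_{l=0}^{r-g}V^{(l)}.$$

Let $c=\gamma/128$. Since $\gamma\le\beta$, we have $(1+c)^g\le2$. Induction on $r$ now gives $V^{(r)}\ge(1+c)^{r+1-g}$.

Let $m/4\le k\le M$. If $p_kt_0>1$, then $k\in\Omega_r$ with $r+1=\lceil\log_8(p_kt_0)\rceil$. Since $\log_8(1+c)\ge\gamma/400=4\theta$,

$$V_k\ge\tfrac12(p_kt_0)^{4\theta}\ge\tfrac14(mp_k)^{4\theta}.$$

The same bound holds when $p_kt_0\le1$, because $V_k\ge1$.

By Jensen's inequality, $\mathbb E(mp_N)^{4\theta}\ge e^4$. Lengths below $m/4$ contribute at most $2$ to this expectation, by A4. Lengths above $M$ contribute at most $m^{4\theta}m/M\le1$. Therefore

$$\sum_{k\in\mathcal K}p_kU_k\ge\sum_{m/4\le k\le M}p_k(V_k-2)\ge\tfrac14(e^4-3)-2\ge4.\qquad∎$$

For $t\le3t_0$ we have $U_t=0$. For $t\ge t_0$ we have $(1-2\beta)V_t\le V_{t+1}\le(1+\beta)V_t$. By (5.1), it follows that for $0\le l\le d$,

$$V_{t+l}\ge\tfrac12V_t\ \ (t\ge1),\qquad V_{t-l}\ge\tfrac14V_t\ \ (t\ge2d),\tag{5.4}$$

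and that

$$V_{t'}\le2V_t\qquad\text{if }t,t'\ge t_0\text{ and }|t-t'|\le3d.\tag{5.5}$$

### 5.3. The instance

**Histories.** Let $n'=6M^2$ and $n=2n'$. Components are indexed by *draws* $(i,\sigma)\in\{1,\dots,n'\}\times\{\pm1\}$, and $i$ is called the *slot*. The first step of an epoch does not depend on its draw, so that draw is not recorded.

A *node* $v$ is a history consisting of some completed epochs, followed by $t_v\in\{1,\dots,M\}$ steps of the current epoch. We require two things:

- Completed epochs have lengths in $\mathcal K$.
- The recorded slots in any three consecutive epochs are distinct.

Together with a root representing the initial point, the nodes form a countable tree. A node with $t_v<M$ has one child for each admissible next draw. If $t_v\in\mathcal K$, it also has a *restart child* $v^\circ$, which is the first node of the next epoch. The root has only a restart child.

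The *anchor* $\tilde v$ is the last ancestor of $v$ before its current epoch. The nodes with a given anchor form a *block*.

Each block has an amplitude $A$. The first block has $A^2=\beta$. If $b$ lies in a block of amplitude $A$, the block anchored at $b$ has squared amplitude $A^2U_{t_b}$. For a node $v$ in a block of amplitude $A$, put

$$\alpha_v=\alpha_{t_v},\qquad s_v^2=\gamma A^2V_{t_v}.$$

At the root we set $s_v=0$.

**Objective.** There is one *mode* for each non-root node, and one initial mode $*$ with $\alpha_*=\beta$. Mode $c$ has coordinates $y_c,z_c,r_{c,1},\dots,r_{c,n'}$. On the resulting $\ell^2$ space, define

$$f_{i,\sigma}(x)=\frac12\sum_c\big(\sqrt{\alpha_c}\,z_c+\sigma\sqrt\beta\,r_{c,i}\big)^2,\qquad\psi(x)=\frac{1-q}{2q}\|r\|_2^2,\qquad\mathcal X=\{y\ge0,\ z\ge0\}.$$

The components are convex and $2\beta$-smooth. Their average is $\frac12\sum_c\alpha_cz_c^2+\frac\beta{2n'}\|r\|_2^2$, and $x^*=0$ is a minimizer. The Euclidean proximal map $\mathcal P$ of $\psi$ on $\mathcal X$ takes the positive parts of $y$ and $z$ and multiplies $r$ by $q$.

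**Intended iterates.** Let $o_v$ be the vector with $y_v=z_v=s_v$ and all other coordinates zero; at the root, $o_v=0$. The point $X_{\rm root}$ has $z_*=1$ and all other coordinates zero. For a child $v^+$ of $v$, define

$$X_{v^+}=\mathcal P(X_v+o_v-\nu).\tag{5.6}$$

Here $\nu$ is the estimator of Algorithm 1 at $X_v$, with the anchor and draw of $v^+$. We will choose $w_0$ so that the algorithm follows (5.6).

Write $z_c(v)$ for the coordinates of $X_v$, and mark values at the anchor with a tilde. For the draw $(i,\sigma)$, the $y$-coordinates of $\nu$ vanish, and the others are

$$\nu^{z_c}=\alpha_cz_c+\sigma\sqrt{\alpha_c\beta}\,(r_{c,i}-\tilde r_{c,i}),$$

$$\nu^{r_{c,l}}=\tfrac\beta{n'}\tilde r_{c,l}+I(l=i)\big[\sigma\sqrt{\alpha_c\beta}\,(z_c-\tilde z_c)+\beta(r_{c,i}-\tilde r_{c,i})\big].$$

Thus the mode of a node $c$ vanishes except at strict descendants of $c$. At all of these, $y_c=s_c$. Consequently,

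$$\|X_v-X_{v'}\|_2^2\ge\sum\{s_c^2:\ c\text{ is a strict ancestor of exactly one of }v,v'\}.\tag{5.7}$$

Now consider mode $c$ during its own epoch and the next two, assigning $*$ to epoch zero. No slot is drawn twice in this period, so $r_{c,i}=\tilde r_{c,i}=0$ whenever slot $i$ is drawn. The dynamics in this period are therefore as follows.

- **(D1)** The coordinate $z_c$ equals $s_c$ at the children of $c$, and is multiplied by $1-\alpha_c$ at each later step. The coordinate $z_*$ decays in the same way from $1$.
- **(D2)** The coordinate $r_{c,i}$ is zero until slot $i$ is drawn. The draw $(i,\sigma)$ sets it to $-q\sigma\sqrt{\alpha_c\beta}\,(z_c-\tilde z_c)$, where $z_c$ is the value before the step.
- **(D3)** That value is multiplied by $q$ at each later step of the same epoch. In the next epoch it obeys $r\mapsto q(r-\beta\tilde r/n')$, so $|r|\le2q|\tilde r|$ after every step.

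By (D1), if $v$ lies in a block of amplitude $A$, then

$$\sum_{c\text{ in the block of }v}\alpha_cz_c(v)^2=A^2U_{t_v}.\tag{5.8}$$

### 5.4. Separation of the intended iterates

**Lemma 5.2.** *For distinct nodes, $\|X_v-X_{v'}\|_2\ge K\max\{s_v,s_{v'}\}$.*

*Proof.* Assume $s_v\ge s_{v'}$, so that $v$ is not the root. Let $a$ be the last common ancestor of $v$ and $v'$, which may be one of them. Let $A$ be the amplitude of the block of $v$.

*Step 1: reduction to $a$ lying in the block of $v$, with $t_v-t_a<2d$.*

Suppose that $t_v\ge2d$ and that $a$ is at least $d$ steps above $v$. The $d-1$ nodes preceding $v$ are counted in (5.7). By (5.4), each has $s_c^2\ge s_v^2/4$, and the lemma follows.

Suppose instead that $t_v<2d$ and that $a$ is outside the block. If $\tilde v$ is the root, then so is $v'$, and the coordinate $z_*$ gives distance at least $\beta\ge Ks_v$. Otherwise $\gamma A^2\le s_{\tilde v}^2$, and so

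$$s_v\le(2d/t_0)\,s_{\tilde v}\le s_{\tilde v}/(2K).$$

If $v'$ is not a strict descendant of $\tilde v$, apply (5.7) with $c=\tilde v$. If it is, its path passes through a child $c\ne\tilde v^\circ$ of $\tilde v$. This child has $s_c\ge s_{\tilde v}/2\ge Ks_v>s_{v'}$. Hence $c\ne v'$, and (5.7) applies to $c$.

*Step 2: reduction to short branches.*

If the path to $v'$ reaches time $t_v+d$ within the block, its nodes at times $t_v+1,\dots,t_v+d-1$ suffice in (5.7), by (5.4). We may therefore assume that, from $a$ onward, both paths have times in $[t_a,t_a+3d)$ while they remain in the block.

Suppose that the path to $v'$ leaves the block at a node $b$ and then completes another epoch. Since $U_{t_b}\ge1$, (5.5) shows that the nodes of that epoch at times $t_0,\dots,t_0+d$ have

$$s_c^2\ge\gamma A^2U_{t_b}\ge\tfrac12\gamma A^2V_{t_b}\ge\tfrac14s_v^2.$$

Again (5.7) suffices. Two cases remain: $v'$ lies in the block of $v$, or in the epoch immediately after it.

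*Step 3: the size of the recorded noise.*

Let $\mathcal O$ consist of the strict ancestors of $\tilde v$ in its own block, with $\mathcal O=\{*\}$ if $\tilde v$ is the root. Let $\mathcal G$ be the union of $\mathcal O$ and the block of $v$. Put $|z|^2=\sum_{c\in\mathcal G}\alpha_cz_c^2\le\|z\|_2^2$. The *content* of slot $i$ is the vector $(r_{c,i})_{c\in\mathcal G}$. Properties (D1)–(D3) apply to all these modes in both remaining cases.

By (5.8), $|z(\tilde v)|=A$. For a node $b$ of the block at time $t$, the number $E_t=|z(b)-z(\tilde v)|$ depends only on $t$:

$$E_t^2=\sum_{c\in\mathcal O}\alpha_cz_c(\tilde v)^2\big(1-(1-\alpha_c)^t\big)^2+A^2U_t.$$

For $t,t'\ge1$ we have

$$E_t\ge\tfrac12A\sqrt{V_t},\qquad E_{t'}\le5d\,E_t\ \text{ if }|t-t'|\le3d.\tag{5.9}$$

The first bound holds because $1-(1-\alpha)^t\ge\frac12(1\wedge t/t_0)$ for $\alpha\ge1/t_0$. For the second, concavity of $t\mapsto1-(1-\alpha)^t$ shows that the sum over $\mathcal O$ changes by a factor of at most $16d^2$. Also, if $U_{t'}>0$, then $t,t'\ge t_0$, and $A^2U_{t'}\le2A^2V_t\le8E_t^2$.

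Say that a draw has *age* $l$ if $l$ steps have followed it. By (D2) and (D3), a draw at time $t$ and of age $l$ leaves content of norm $q^{l+1}\sqrt\beta\,E_{t-1}$, as long as the path stays in the block.

*Step 4: $v'$ lies in the block of $v$.*

Call the two nodes $v_1,v_2$, with $t_{v_1}\ge t_{v_2}$. Some draw $(i,\sigma)$ of $v_1$, made after $a$ and of age $l<3d$, is not the draw of age $l$ of $v_2$. Indeed, if the times are equal, take the first draw after $a$. Otherwise take $l=t_{v_2}-t_a$, and use the distinctness of the slots along the path to $v_1$.

Let $\varsigma$ be the norm of the content of slot $i$ at $v_1$. At $v_2$ there are three possibilities.

- The content is zero.
- The slot was drawn after $a$ and has a different age. By (5.9) and $5dq=1/4$, the two norms differ by a factor of at least four.
- The slot has the same age and the opposite sign. Each difference $z_c-\tilde z_c$, $c\in\mathcal G$, has a fixed sign throughout the block. The two contents therefore have nonpositive inner product.

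In every case, by (5.9),

$$\|X_v-X_{v'}\|_2\ge\frac\varsigma2\ge\frac{q^{3d}\sqrt\beta\,E_{t_v}}{10d}\ge q^{3d+1}\sqrt\beta\,A\sqrt{V_{t_v}}=Ks_v.\tag{5.10}$$

*Step 5: $v'$ lies in the next epoch.*

Let $b$ be its anchor. Since $t_b\ge m/4$, all the times in the block of $v$ considered here exceed $t_0$. Let $i$ be the last slot drawn by $v$, and put $E=E_{t_v-1}$. The content of slot $i$ at $v$ has norm $\varsigma=q\sqrt\beta\,E$. As in (5.10), it suffices to prove that the distance is at least $\varsigma/2$.

We may assume $|z(v')-z(v)|\le E/4$, since otherwise we are done. We show that the content of slot $i$ at $v'$ has norm at most $\varsigma/2$.

If the path to $v'$ draws slot $i$ in neither of the two epochs, the content is zero. If it draws the slot in the block of $v$, it does so no earlier than $a$. Then (D3) and (5.9) bound the norm by $2q\cdot5d\,\varsigma=\varsigma/2$.

Finally, suppose that slot $i$ is drawn after $b^\circ$. From $b^\circ$ onward, the coordinates $z_c$ with $c\in\mathcal G$ are nonincreasing. The norm of the content is thus at most

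$$q\sqrt\beta\,\big(|z(v')-z(b^\circ)|+|z(b^\circ)-z(b)|\big).$$

Along an edge from a node $c$ to its child, on the tree path between $v$ and $b^\circ$, the vector $z$ changes in the seminorm $|\cdot|$ by at most

$$\beta|z(c)|+\sqrt\beta\,s_c\le2\beta A\sqrt{V_{t_c}}\le6\beta E.$$

That path has fewer than $5d$ edges. The norm of the content is therefore at most $q\sqrt\beta\,(E/4+30d\beta E)\le\varsigma/2$, by (5.1). ∎

### 5.5. The mirror map and completion of the proof

For each non-root node, let $R_v=Ks_v/2$ and

$$\omega_v(x)=\langle o_v,x-X_v\rangle\Big(1-\frac{\|x-X_v\|_2^2}{R_v^2}\Big)_+^3.$$

Define

$$w_0(x)=\frac12\|x\|_2^2+\sum_v\omega_v(x).$$

Direct differentiation gives $\|\nabla^2\omega_v\|\le42\|o_v\|_2/R_v\le\delta/3$. By Lemma 5.2, the open balls of radius $R_v$ around the points $X_v$ are disjoint, and each contains no other intended iterate. Thus (5.2) holds for every finite partial sum. At each point at most one summand has nonzero value or gradient, so (5.2) passes to the limit. In particular, $w_0$ is differentiable and

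$$\nabla w_0(X_v)=X_v+o_v\quad\text{for every node }v.$$

Let $\Psi$ be $\psi$ plus the indicator function of $\mathcal X$. For a child $v^+$ of $v$,

$$\nabla w_0(X_v)-\nu-\nabla w_0(X_{v^+})=(X_v+o_v-\nu-X_{v^+})-o_{v^+}.$$

The term in parentheses lies in $\partial\Psi(X_{v^+})$, by (5.6). The mode of $v^+$ vanishes at $X_{v^+}$, so $-o_{v^+}$ lies in the normal cone of $\mathcal X$ there. The sum is therefore in $\partial\Psi(X_{v^+})$. This is the optimality condition of the mirror-proximal step, whose solution is unique. Algorithm 1, started at $X_{\rm root}$, thus visits $X_v$ whenever its history is the node $v$.

Given an admissible history of completed epochs and a next length $k\in\mathcal K$, the new slots are admissible with probability at least $1-3M^2/n'=1/2$. The squared amplitude is then multiplied by $U_k$. By (5.8), the value of $F$ at an anchor is at least half the squared amplitude of the block that follows it. Since $F\ge0$ on all other histories, Lemma 5.1 gives

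$$\mathbb E\Delta(\tilde x_j)\ge\frac\beta2\Big(\frac12\sum_{k\in\mathcal K}p_kU_k\Big)^j\ge2^j\Delta(\tilde x_0).$$

This proves Theorem 4.3. ∎

## 6. Euclidean Geometry

The construction above drives nearby histories apart. Mirror steps can do this, as observed in [1]. Euclidean proximal steps cannot, and this changes the answer.

### 6.1. Main result

Let $Q(s)=\max_aP(a\le N<a+s)$ be the concentration function of $N$, and define

$$\Phi(N)=1+\sum_{k\ge0:\ 2^k\le m}\sqrt{Q(2^k)}.$$

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $\|\cdot\|=\|\cdot\|_2$ and $w=\frac12\|\cdot\|_2^2$. Assume A1, A3 and A4, and let $\eta L\le c/\Phi(N)^2$. Then $\sum_j\mathbb E\Delta(\tilde x_j)<\infty$, and*

$$\max\big\{\mathbb E\|\tilde x_j-x^*\|_2^2,\ \eta\,\mathbb E\Delta(\tilde x_{j+1})\big\}\le\frac{\|\tilde x_0-x^*\|_2^2+\eta m\Delta(\tilde x_0)}{\big(1+c(1\wedge\eta\mu m)\big)^j}.$$

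For example, let $N$ be uniform on $\{(J+1)a,(J+2)a,\dots,2Ja\}$ for positive integers $a$ and $J$. Then $Q(s)\le1/J+2s/m$, so $\Phi=O(1+\log m/\sqrt J)$. With $J\asymp\log^2m$, a stepsize of order $1/L$ gives the same contraction rate as geometrization, up to constants.

The same distribution has $\theta\asymp1/\log m$. For any fixed $\delta>0$ and large $m$, that stepsize therefore diverges for some mirror map within a factor $1+\delta$ of the Euclidean one.

### 6.2. Proof

We use the notation of Section 4.5 and put $G=W+\eta h_0^2$. The main step couples the chain with a time shift of itself. Couplings with shared samples are standard for SGD; see [5].

**Lemma 6.2.** *If $\eta L\le1/32$, then $\mathbb Eh_N^2\le CL\Phi^2G$ for an absolute constant $C$.*

*Proof.* If $m<32$, use $\mathbb Eh_N^2\le2LmW$. Otherwise let $\ell=\lceil m/32\rceil$. By A4,

$$\sum_{k=1}^{2\ell}u_k\le\tfrac43mW\le43\ell W,\qquad\sum_{t<2\ell}p_th_t^2\le6LW.\tag{6.1}$$

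The proximal map is nonexpansive and $\nabla f_i$ is co-coercive. Two steps with the same anchor and the same index $i$ therefore satisfy

$$\|x^+-x'^+\|_2^2\le\|x-x'\|_2^2-\frac\eta L\|\nabla f_i(x)-\nabla f_i(x')\|_2^2.$$

Fix $1\le a,s\le\ell$, and run two chains from $x_a$ and $x_{a+s}$ with common fresh indices. After $k$ steps they have the distributions of $x_{a+k}$ and $x_{a+s+k}$. Summing the last display and using the triangle inequality in $L^2$, we obtain

$$\sum_{t\ge\ell}(h_{t+s}-h_t)^2\le\frac L\eta\mathbb E\|x_{a+s}-x_a\|_2^2.$$

Lemma 4.4 with $x=x_a$ gives

$$\frac1{2\eta}\mathbb E\|x_{a+s}-x_a\|_2^2\le su_a+8\eta\sum_{k=a}^{a+s-1}(2Lu_k+h_0^2).$$

Averaging over $a$ and using (6.1), we find

$$\sum_{t\ge\ell}(h_{t+s}-h_t)^2\le130\,sLG\qquad(1\le s\le\ell).\tag{6.2}$$

Let $r=\lfloor\log_2\ell\rfloor$. For $t\ge2\ell$ and $0\le k\le r$, put $h_t^{(k)}=2^{-k}\sum_{0\le i<2^k}h_{t-i}$. For $k<r$, Jensen's inequality and (6.2) give

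$$\sum_{t\ge2\ell}p_t\big(h_t^{(k)}-h_t^{(k+1)}\big)^2\le\frac{Q(2^k)}{4\cdot2^k}\sum_{t\ge\ell}(h_{t+2^k}-h_t)^2\le33\,Q(2^k)LG.$$

At the coarsest scale,

$$\sum_{t\ge2\ell}p_t\big(h_t^{(r)}\big)^2\le2^{-r}\sum_{k\ge1}S_kh_k^2\le128LW.$$

Now write $h_t=h_t^{(r)}+\sum_{k<r}(h_t^{(k)}-h_t^{(k+1)})$ and apply Minkowski's inequality with weights $p_t$. The times $t<2\ell$ are covered by (6.1). ∎

*Proof of Theorem 6.1.* Let $\varrho=1\wedge\eta\mu m$, and take $s$ from Lemma 4.5. Lemma 4.4 gives $D_k\le D_s+8\eta^2\sum_{t=s}^{k-1}(h_t^2+h_0^2)$ for $k\ge s$. If $\mu>0$, then A3 and (4.2) yield

$$\mathbb ED_N\le38W/\mu+8\eta^2m(2LW+h_0^2).$$

Hence $\varrho\,\mathbb ED_N/(\eta m)\le39G$, which also holds when $\mu=0$. Together with Lemma 6.2, this gives an absolute constant $C_1\ge1$ with

$$\frac{\mathbb Eh_N^2}{L\Phi^2}+\varrho\,\frac{\mathbb ED_N}{\eta m}\le C_1G.$$

On the other hand, (4.1) implies

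$$\frac G2+\frac{\mathbb ED_N}{\eta m}\le\frac{D_0}{\eta m}+17\eta h_0^2.\tag{6.3}$$

Take $c=1/(136C_1)$. Let $G_j$ be the expectation of $G$ in epoch $j$, and define

$$\mathcal M_j=\frac{\mathbb E\|\tilde x_j-x^*\|_2^2}{2\eta m}+17\eta\,\mathbb Eh(\tilde x_j)^2.$$

Since $1/(4C_1L\Phi^2)\ge34\eta$, the two preceding inequalities give

$$\tfrac14G_j+(1+c\varrho)\mathcal M_j\le\mathcal M_{j-1}.$$

Thus $\sum_jG_j<\infty$ and $\mathcal M_j\le(1+c\varrho)^{-j}\mathcal M_0$. Because $p_k\le S_k$, (6.3) also gives $\mathbb E\Delta(\tilde x_{j+1})\le mG_{j+1}\le2m\mathcal M_j$. Finally, $2\eta m\mathcal M_0\le\|\tilde x_0-x^*\|_2^2+\eta m\Delta(\tilde x_0)$. ∎

## 7. Conclusions

For mirror-proximal SCSG, the largest safe stepsize is of order $\theta(N)/L$. Geometrization attains the best possible order, and any distribution satisfying A4 that does as well has nearly maximal entropy for its mean. In the generality considered by Lei and Jordan, the randomness of the epoch length is therefore needed by the algorithm itself. In Euclidean geometry, exponentially fewer random bits suffice.

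Two questions are not settled here. Theorem 6.1 is only a sufficient condition, and we have not identified the exact Euclidean threshold for a general distribution. We also do not know whether the lower bound persists for a prescribed mirror map, such as the entropy on the simplex, or when $n$ is of order $m$.
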